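# LADDER: Semi-private learning for all overlapping groups at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy tends to cost small subpopulations more accuracy than large ones. Pinto, Hu, Yang and Sanyal (2023) asked whether semi-private learning, which has access to public unlabelled data, can reduce this disparity. We show that one private classifier can serve every group in an overlapping family almost as well as a minimax-optimal private learner devoted to that group alone.

For any bounded loss, finite group family $\mathcal G$ and finite hypothesis class $\mathcal H$, our $\epsilon$-differentially private algorithm outputs a single decision list. With high probability, its excess risk on every group $g$ is
$$O\Big(\sqrt{\mathrm{OPT}_g\log(|\mathcal G||\mathcal H|)/n_g}+\log(|\mathcal G||\mathcal H|)/(\epsilon n_g)\Big).$$
Here $\epsilon\le1$, $n_g$ is the expected number of private examples in $g$, and $\mathrm{OPT}_g$ is the best risk of $\mathcal H$ on $g$. When $\log|\mathcal G|=O(\log|\mathcal H|)$, this is minimax optimal up to a universal constant.

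With public unlabelled data, the bound extends to binary classification with arbitrary VC classes, at the price of a logarithm and a term for the public sample size. Without public data this extension is impossible. The algorithm is computationally inefficient. For classification we also give an $(\epsilon,\delta)$-private variant that runs in time polynomial in the sample size and $|\mathcal G||\mathcal H|$. For any fixed $\theta>0$, its error is $(1+\theta)\mathrm{OPT}_g$ plus the same privacy term up to logarithms.

## 1 Introduction

A model trained with Differential Privacy (DP) can be accurate on average and still fail on a minority. This has been observed in experiments (Bagdasaryan et al., 2019), and lower bounds show that some of the effect is unavoidable (Cummings et al., 2019; Sanyal et al., 2022). It is less clear how much is unavoidable. A small group has few examples, but it also shares a model and a privacy budget with every group that overlaps it.

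Public unlabelled data is known to improve the average accuracy of private learners. It makes every VC class learnable (Beimel et al., 2013; Alon, Bassily and Moran, 2019). The PILLAR algorithm of Pinto et al. (2023) uses it to project the private data onto the top principal components. Those authors close by asking whether public data can also reduce the disparities between groups.

Projection does not do so by itself. Let a majority be uniform on $\pm e_1,\dots,\pm e_k$, and let a minority of mass below $1/(k+1)$ be uniform on $\pm e_{k+1}$. Label each point by its sign. Projecting onto the top $k$ components sends the whole minority to the origin.

For disjoint groups there is an easy remedy: train a separate model on each, with the full privacy budget. Groups defined by age, region and medical history overlap, however, and one person may belong to exponentially many of their intersections. Separate models then divide that person's budget and disagree about that person's label. Correcting one model group by group gives a single prediction, but under composition each correction spends more of the budget.

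We show that overlap costs almost nothing statistically. Our contributions are as follows.

- We introduce LADDER, a pure DP algorithm whose error on each group depends on that group's own sample size. The bound does not involve the degree of overlap, the mass of the smallest group or the number of corrections (Theorem 1).
- With public unlabelled data, we obtain the single-group semi-private rate, up to a logarithm, for all groups of a VC class simultaneously (Theorem 2). For finitely many groups, each can also have its own principal subspace and projection dimension (Corollary 1).
- We show that the remaining dependence on the private sample size is unavoidable, and that public data can be necessary (Propositions 1 and 2).
- For classification, we give an approximate DP variant that runs in time polynomial in the number of group–hypothesis pairs. It keeps the same rate, up to logarithms, on every group that the hypothesis class fits exactly (Theorem 3).

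## 2 Semi-Private Multi-Group Learning

Two datasets of size $n$ are neighbours if they differ in one entry.

**Definition 1 (Differential Privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for all neighbours $S,S'$ and all events $O$. When $\delta=0$ it is $\epsilon$-DP, or pure DP.

A *semi-private* learner receives a private sample $S^L=(z_1,\dots,z_n)$, where the $z_i=(x_i,y_i)$ are drawn independently from a distribution $D$ on $\mathcal X\times\mathcal Y$. It also receives an independent public sample $S^U$ of $m$ points from the marginal of $D$ on $\mathcal X$. It must be DP in $S^L$ for every value of $S^U$. We make the usual measurability assumptions throughout.

### 2.1 Groups, rules and lists

Fix a loss $\ell$ with values in $[0,1]$, and write $\ell_f(x,y)=\ell(f(x),y)$ for a predictor $f$. A *group* is a set $g\subseteq\mathcal X$. For a group of positive mass $D(g)$, put
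$$n_g=nD(g),\qquad m_g=mD(g),$$
$$\mathrm{err}_g(f)=\mathbb E[\ell_f\mid x\in g],\qquad \mathrm{dis}_g(f,h)=\mathbb E\big[\,|\ell_f-\ell_h|\ \big|\ x\in g\big].$$
Statements about these quantities always refer to groups of positive mass.

In *multi-group learning* (Rothblum and Yona, 2021) we are given families $\mathcal G$ and $\mathcal H$. We want one predictor $f$ with $\mathrm{err}_g(f)$ close to $\mathrm{OPT}_g=\inf_{h\in\mathcal H}\mathrm{err}_g(h)$ for every $g\in\mathcal G$. Different groups may prefer different hypotheses, so $f$ need not lie in $\mathcal H$.

A *rule* is a pair $r=(g,h)$. A *list* is a finite sequence of rules. On input $x$ it uses the hypothesis of the first rule whose group contains $x$, and it makes a fixed default prediction if there is no such rule. We write $rf$ for the list $f$ with $r$ placed in front. Thus $rf$ equals $h$ on $g$ and equals $f$ elsewhere.

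### 2.2 LADDER: A learner for all groups

Let $\mathcal R$ be a countable set of rules with weights $\pi_r>0$ that sum to at most one. The rules and weights may depend on $S^U$ but not on $S^L$. Give the list $f=(r_1,\dots,r_s)$ the weight $\Pi(f)=2^{-s-1}\pi_{r_1}\cdots\pi_{r_s}$. The total weight of all lists lies in $[1/2,1]$, and
$$\Pi(rf)=\tfrac12\pi_r\,\Pi(f).\tag{1}$$
Define the empirical sums
$$\widehat L_g(f)=\sum_{i:\,x_i\in g}\ell_f(z_i),\qquad \widehat\Delta_g(f,f')=\sum_{i:\,x_i\in g}|\ell_f(z_i)-\ell_{f'}(z_i)|.$$
We omit the subscript when $g=\mathcal X$, and write $f_{<j}=(f_0,\dots,f_{j-1})$.

> **Algorithm 1: LADDER**
>
> **Input:** private sample $S^L$, weighted rules $(\mathcal R,\pi)$, privacy parameter $\epsilon\in(0,1/8]$.
>
> 1. Let $J\ge0$ be the least integer with $\epsilon4^{-J}\le1/n$. For $0\le j\le J$, set $\epsilon_j=\epsilon4^{j-J}$ and $\lambda_j=\epsilon_j/6$.
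> 2. For lists $f_0,\dots,f_J$, define
> $$V_J(f_0,\dots,f_J)=\widehat L(f_J)+5\sum_{j=1}^J\epsilon_j\,\widehat\Delta(f_{j-1},f_j).$$
> 3. For $j=J,\dots,0$, define
> $$V_{j-1}(f_{<j})=-\frac1{\lambda_j}\ln\sum_f\Pi(f)\,e^{-\lambda_jV_j(f_{<j},f)}.$$
> 4. For $j=0,\dots,J$, draw $f_j$ from the distribution
> $$p_j(f\mid f_{<j})=\Pi(f)\exp\big(\lambda_j[V_{j-1}(f_{<j})-V_j(f_{<j},f)]\big).$$
>
> **Output:** $\hat f=f_J$.

The algorithm rests on two ideas.

**Corrections need not be paid for one at a time.** Consider the exponential mechanism (McSherry and Talwar, 2007) over lists of every length. Suppose that putting $r$ in front of $f$ lowers the training loss by much more than $\ln(2/\pi_r)/\epsilon$. By (1), the list $rf$ is then far more likely than $f$. Since $f\mapsto rf$ is injective, such lists $f$ have small total probability. A single draw is therefore hard to improve by any rule, however long the list is.

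**Different groups need different amounts of stability.** An $\epsilon$-DP list may overfit a group by about $\epsilon$ per example. This is harmless for a small group and too much for a large one. LADDER therefore draws a chain of lists, in which rung $j$ is $\epsilon_j$-DP. The penalty for moving between rungs exceeds the overfitting that the move can cause. Placing a rule in front of all rungs from some level upwards removes the penalties between those rungs on its group. In the analysis, each group can then use the level that suits its size.

## 3 Theoretical Results

All proofs are in Appendix A. The letters $C$ and $c$ denote positive universal constants. For $1/8<\epsilon\le1$, one can run Algorithm 1 with $1/8$, which changes only constants.

### 3.1 Private labelled sample complexity analysis

**Theorem 1.** Let $\ell$ be any loss with values in $[0,1]$, and let $\epsilon\in(0,1/8]$. Then LADDER is $\epsilon$-DP.

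Fix a distribution $D$ and $\beta\in(0,1)$, and put $\kappa_r=\ln\frac5{\pi_r\beta}$. With probability at least $1-\beta$, every rule $r=(g,h)\in\mathcal R$ satisfies
$$\mathrm{err}_g(\hat f)-\mathrm{err}_g(h)\le240\sqrt{\frac{\mathrm{err}_g(h)\,\kappa_r}{n_g}}+\frac{704\,\kappa_r}{\epsilon\,n_g}.\tag{2}$$
More generally, fix any numbers $\eta_r\in(0,\epsilon]$. They may depend on $D$, and the algorithm does not use them. With probability at least $1-\beta$, every rule satisfies
$$\mathrm{err}_g(\hat f)-\mathrm{err}_g(h)\le16\,\eta_r\,\mathrm{dis}_g(\hat f,h)+\frac{88\,\kappa_r}{\eta_r\,n_g}.\tag{3}$$

For finite families, take uniform weights on $\mathcal G\times\mathcal H$, so that $\kappa=\ln(5|\mathcal G||\mathcal H|/\beta)$. Then for all $\alpha\in(0,1)$ at once, a group has excess risk at most $\alpha$ as soon as
$$n_g\ge C\Big(\frac{\mathrm{OPT}_g\,\kappa}{\alpha^2}+\frac{\kappa}{\alpha\epsilon}\Big).$$

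Public data extends this to infinite families. We allow a sequence of families, so that groups can use classes of different complexity. A single pair $(\mathcal G,\mathcal H)$ is the case $s=1$.

**Theorem 2.** Consider binary classification with the 0–1 loss, and let $\epsilon\in(0,1/8]$. For $s=1,2,\dots$, let $\mathcal G_s$ and $\mathcal H_s$ have VC dimension at most $v_s$, where $v_s\ge1$. There is an $\epsilon$-DP semi-private learner with the following guarantee. For every $D$ and $\beta\in(0,1)$, with probability at least $1-\beta$, all $s$, all $g\in\mathcal G_s$ and all $h\in\mathcal H_s$ satisfy
$$\mathrm{err}_g(\hat f)-\mathrm{err}_g(h)\le C\left(\sqrt{\frac{\mathrm{err}_g(h)\,\kappa_s}{n_g}}+\frac{\kappa_s}{\epsilon\,n_g}+\frac{\kappa_s}{m_g}\right),\tag{4}$$
where $\kappa_s=v_s\ln(em)+\ln(2s/\beta)$.

Thus $\widetilde O(v/\alpha^2+v/(\alpha\epsilon))$ private examples and $\widetilde O(v/\alpha)$ public examples *from a group* give that group excess error $\alpha$. These are the sample sizes of Alon, Bassily and Moran (2019) for a single population.

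**A principal subspace for each group.** Let $\mathcal X\subseteq\mathbb R^d$ and let $\mathcal G$ be finite. Set aside part of the public data, and let $m$ count the rest. Let $\widehat A_{g,k}$ hold the top $k$ eigenvectors of the second-moment matrix of the set-aside points in $g$. Put
$$\mathcal H_{g,k}=\{x\mapsto\mathrm{sign}\langle\widehat A_{g,k}u,x\rangle: u\in\mathbb R^k\}.$$
This class contains every classifier that PILLAR could return if it were run on $g$ alone, with those public points and projection dimension $k$.

**Corollary 1.** For $\epsilon\in(0,1/8]$, there is an $\epsilon$-DP semi-private learner that, with probability at least $1-\beta$, satisfies (4) for all $g\in\mathcal G$, $1\le k\le d$ and $h\in\mathcal H_{g,k}$, with $\kappa_s$ replaced by $k\ln(em)+\ln(2|\mathcal G|/\beta)$.

The ambient dimension does not appear, and $k$ need not be tuned. Suppose a group remains separable after its own projection. Then it reaches error $\alpha$ from $\widetilde O((k+\log|\mathcal G|)/(\alpha\epsilon))$ of its private examples and $\widetilde O((k+\log|\mathcal G|)/\alpha)$ of its remaining public ones.

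**Tolerance to distribution shift.** The same classifier remains accurate under large covariate shifts that are unknown at training time.

**Corollary 2.** On the event of Theorem 2, the following holds for every $s$. Let $Q$ be any distribution with a density $w(x)\le W$ with respect to $D$, such that $\{x:w(x)>t\}\in\mathcal G_s\cup\{\emptyset\}$ for all $t>0$. Then (4) holds for all $h\in\mathcal H_s$, with errors measured under $Q$ and with $n_g,m_g$ replaced by $n/W,m/W$.

### 3.2 Optimality and the role of public data

The two terms in (2) are needed even to serve one group. The next statement follows from the standard Assouad argument. Dwork and Feldman (2018) give a closely related bound for the privacy term.

**Proposition 1.** Let a binary class $\mathcal H$ shatter $v+1\ge2$ points of a group $g\ne\mathcal X$. Let $p\in(0,1]$, $L\in[0,1]$, $\epsilon\in(0,1]$ and $0\le\delta\le\epsilon$. For every $(\epsilon,\delta)$-DP learner, even one that knows $g$ and the exact marginal, there is a distribution with $D(g)=p$ and $\mathrm{OPT}_g\le L$ on which
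$$\mathbb E\,\mathrm{err}_g(\hat f)-\mathrm{OPT}_g\ge c\min\Big\{1,\ \sqrt{Lv/n_g}+v/(\epsilon n_g)\Big\}.$$

For the class of all functions on $v+1$ points, $\log|\mathcal H|=\Theta(v)$. At constant confidence, (2) is therefore minimax optimal up to a constant when $\log|\mathcal G|=O(\log|\mathcal H|)$.

Public data can be necessary even when every group is trivial to learn separately. This is a direct consequence of the threshold lower bound of Alon, Livni, Malliaris and Moran (2019).

**Proposition 2.** Let $\mathcal X=\mathbb R$, let $\mathcal G$ be the half-lines, and let $\mathcal H$ be the two constant classifiers. Take any $n\ge2$ and any $(0.1,\,c/(n^2\log n))$-DP learner without public data. There is a distribution on which, with probability greater than $1/16$, some group of mass at least $1/32$ has $\mathrm{OPT}_g=0$ and $\mathrm{err}_g(\hat f)\ge1/32$.

In this example one noisy count suffices for any single group. With public data, Theorem 2 serves all the groups together.

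### 3.3 A polynomial-time variant

We now take the 0–1 loss over any label set, and a finite set of $M$ rules. The variant accepts a correction only if its gain is large compared with the number of predictions it changes. It also limits how often the prediction at any one point can change.

> **Algorithm 2**
>
> **Input:** $S^L$, rules $\mathcal R$, parameters $\epsilon,\delta,\beta,\theta$.
>
> 1. Set $\eta=\min\{\epsilon,\theta/6\}$, $K=\lceil\log_2(1/\delta)\rceil$, $B=\lceil2/\theta\rceil$,
> $$\lambda=\frac{\eta}{20K\sqrt B},\qquad \tau=\frac2\lambda\ln\frac{3(M+1)K(n+1)}\beta.$$
> Start with a constant classifier $f$ and the pending region $P=\mathcal X$.
> 2. Run $K$ phases. At the start of a phase, give every $x\in P$ a counter equal to zero. Let $A$ always denote the points of $P$ whose counter is below $B$. Repeat the following at most $n+1$ times.
>    - For each rule $r=(g,h)$, let $E_r=\{x\in A\cap g:f(x)\ne h(x)\}$. Give $r$ the score $\sum_{i:\,x_i\in E_r}(\ell_f(z_i)-\ell_h(z_i)-\theta)$. Give an extra option STOP the score $\tau$.
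>    - Draw an option with probability proportional to $\exp(\lambda\cdot\text{score})$.
>    - On STOP, end the phase. On a rule $r=(g,h)$, set $f=h$ on $E_r$ and add one to the counters on $E_r$.
>
>    At the end of each phase, replace $P$ by $P\setminus A$.
>
> **Output:** the sequence of options drawn. The final classifier $\hat f$ is evaluated at a point by replaying this sequence.

**Theorem 3.** Let $\epsilon,\beta\in(0,1)$, $\theta\in(0,1/6]$ and $0<\delta\le\beta/(6n)$. Algorithm 2 is $(\epsilon,\delta)$-DP, and it uses $\mathrm{poly}(M,n,\log(1/\delta))$ arithmetic operations and rule evaluations. For every $D$, with probability at least $1-\beta$, every rule $(g,h)$ satisfies
$$\mathrm{err}_g(\hat f)\le(1+6\theta)\,\mathrm{err}_g(h)+\frac{C\log^2(1/\delta)\,\log(M/\delta)}{\sqrt\theta\,\min\{\epsilon,\theta\}\;n_g}.$$

With $\theta=1/6$, every group that some rule fits exactly has error $O(\log^2(1/\delta)\log(M/\delta)/(\epsilon n_g))$. For inverse-polynomial $\delta$, this matches Proposition 1 up to logarithms.

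### 3.4 Comparison with existing theoretical results and discussion

**Non-private multi-group learning.** Lists built by repeatedly prepending a rule are due to Tosh and Hsu (2022) and Globus-Harris et al. (2022). For such lists, Tosh and Hsu prove a cube-root rate that also depends on the mass of the smallest group. They reach the rate $\sqrt{\log(|\mathcal G||\mathcal H|)/n_g}$ with a different, randomised predictor based on sleeping experts, following Blum and Lykouris (2020).

Deng and Hsu (2024) obtain the square-root rate with a deterministic tree when the groups form a hierarchy. Randomised predictors for related objectives can also be derandomised (Larsen et al., 2024; Noarov and Roth, 2026). None of these guarantees includes privacy. To our knowledge, Theorem 1 is the first to attain the optimal rate with a plain decision list for arbitrary overlapping groups, even when privacy is not required.

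**Private algorithms.** The closest work is ShakyPrepend (Zhang, Hsu and Balakrishnan, 2026). It adds sparse-vector noise to the prepending procedure, which makes it private and improves its generalisation. Its analysis still pays for the number of updates, a cost that Theorem 1 removes. Zhou and Bassily (2024) privately minimise the largest group risk. That objective does not compare each group with its own best hypothesis.

**Semi-private algorithms.** The guarantees of Alon, Bassily and Moran (2019), Pinto et al. (2023) and Block et al. (2024) concern error on the whole population. They allow an excess error of $\alpha$ to fall entirely on one group of mass $\alpha$. Theorem 2 takes its public cover from the first of these papers. The simultaneous guarantee comes from Theorem 1.

**Origins of the techniques.** Błasiok et al. (2024) use the idea that minimising loss with a size penalty leaves no room for simple corrections. Nested Gibbs measures at several temperatures are classical in spin-glass theory, and Asadi and Abbe (2020) relate them to chaining. Our Lemma 1 is a variance-sensitive form of the argument of Dwork et al. (2015) that privacy implies generalisation.

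Algorithm 2 charges a point only for the steps that affect it. This idea comes from Gupta et al. (2010) and Kaplan et al. (2021), and Bun and Fang (2026) give a related private learner for decision lists. The new ingredients in Theorem 1 are the movement penalty matched to the privacy of each rung, and the prepending argument across rungs (Lemma 2).

## 4 Conclusion

In the minimax sense, overlapping groups need not compete for a privacy budget. With public unlabelled data, one pure DP decision list gives every group of a VC class, up to logarithms, the guarantee it would get from a semi-private learner of its own. The only change is that the complexity of the group family is added to that of the hypothesis class. The disparity that remains is due to small groups having fewer examples, and no algorithm can remove it in the worst case.

## References

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS 2019.
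- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- A. Asadi, E. Abbe. Chaining meets chain rule. JMLR, 2020.
- E. Bagdasaryan, O. Poursaeed, V. Shmatikov. Differential privacy has disparate impact on model accuracy. NeurIPS 2019.
- A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
- J. Błasiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS 2024.
- A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
- A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS 2020.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
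- M. Bun, W. Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370, 2026.
- R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct 2019.
- S. Deng, D. Hsu. Multi-group learning for hierarchical groups. ICML 2024.
- C. Dwork, V. Feldman. Privacy-preserving prediction. COLT 2018.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- I. Globus-Harris, M. Kearns, A. Roth. An algorithmic framework for bias bounties. FAccT 2022.
- A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
- H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.
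- K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. NeurIPS 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. Preprint, 2026.
- F. Pinto, Y. Hu, F. Yang, A. Sanyal. PILLAR: How to make semi-private learning more effective. arXiv:2306.03962, 2023.
- G. Rothblum, G. Yona. Multi-group agnostic PAC learnability. ICML 2021.
- A. Sanyal, Y. Hu, F. Yang. How unfair is private learning? UAI 2022.
- C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML 2022.
- L. Zhang, D. Hsu, S. Balakrishnan. ShakyPrepend: a multi-group learner with improved sample complexity. arXiv:2603.07319, 2026.
- X. Zhou, R. Bassily. Differentially private worst-group risk minimization. arXiv:2402.19437, 2024.

## Appendix A Proofs

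### A.1 Generalisation from privacy

**Lemma 1.** Let $S=(z_1,\dots,z_n)\sim D^n$. Let $W$ be the countably valued output of an $(\eta,\delta)$-DP algorithm on $S$, where $0<\eta\le1/3$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le2n\delta$ for which the following holds. For every fixed family of functions $q_w:\mathcal X\times\mathcal Y\to[-1,1]$ and every $t>0$, with probability at least $1-e^{-t}$,
$$n\int q_W\,dD\le\sum_iq_W(z_i)+3\eta\sum_i|q_W(z_i)|+\frac{t+\Xi}\eta.$$
In particular, $\Xi=0$ almost surely under pure DP.

*Proof.* Fix $i$ and the values $z_{<i}$. Let
$$\mu_z(w)=\mathbb P[W=w\mid z_{<i},\,z_i=z],\qquad \mu=\int\mu_z\,dD(z).$$
Given $z_{<i}$ and $W=w$, the example $z_i$ has density $\omega_i(z)=\mu_z(w)/\mu(w)$ with respect to $D$. Let $\bar\omega_i$ be $\omega_i$ clipped to $[e^{-\eta},e^\eta]$, and put $\xi_i=\int|\omega_i-\bar\omega_i|\,dD$. This is a function of $(W,z_{<i})$.

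Averaging the DP inequality shows that, for every $z$,
$$\sum_w\big(\mu_z(w)-e^\eta\mu(w)\big)_+\le\delta,\qquad\sum_w\big(e^{-\eta}\mu(w)-\mu_z(w)\big)_+\le\delta.$$
Integrating over $z$ gives $\mathbb E\,\xi_i\le2\delta$. Set $\Xi=\sum_i\xi_i$. It does not depend on the family $q$.

Write $q=q_W$ and $u=\exp(-\eta q-3\eta^2|q|)-1$, so that $|u|\le1$. We claim that $\bar\omega_iu\le-\eta q$ pointwise.

- Suppose $q=-a\le0$, and put $s=\eta a(1-3\eta)\in[0,\eta]$. Then $0\le u=e^s-1\le se^\eta$. Hence $\bar\omega_iu\le\eta a(1-3\eta)e^{2\eta}\le\eta a$.
- Suppose $q=a>0$, and put $s=\eta a(1+3\eta)\le2\eta$. Then $-u=1-e^{-s}\ge se^{-s/2}\ge se^{-\eta}$. Hence $-\bar\omega_iu\ge\eta a(1+3\eta)e^{-2\eta}\ge\eta a$, since $e^{2\eta}\le1+3\eta$ on $[0,1/3]$.

It follows that
$$\mathbb E[1+u(z_i)\mid W,z_{<i}]\le1-\eta\int q\,dD+\xi_i\le\exp\Big(-\eta\int q\,dD+\xi_i\Big).$$
Taking conditional expectations for $i=n,\dots,1$ gives
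$$\mathbb E\exp\Big(\eta n\int q\,dD-\eta\sum_iq(z_i)-3\eta^2\sum_i|q(z_i)|-\Xi\Big)\le1.$$
Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 1

**Privacy guarantee.** Each example contributes to $V_J$ a number between $0$ and $1+5\cdot\frac43\epsilon\le2$. So $V_J$ is bounded, and all the sums in Algorithm 1 are finite and positive. Replacing one example changes $V_J$ by at most $2$ at every argument. The operation in Step 3 is monotone and commutes with adding a constant. Hence every $V_j$, for $-1\le j\le J$, also changes by at most $2$.

It follows that $\ln p_j(f\mid f_{<j})$ changes by at most $4\lambda_j=\frac23\epsilon_j$. Since $\sum_{i\le j}\frac23\epsilon_i\le\frac89\epsilon_j$, we conclude that
$$(f_0,\dots,f_j)\text{ is }\epsilon_j\text{-DP, for every }0\le j\le J.\tag{5}$$
The case $j=J$ is the privacy claim.

**Accuracy guarantee.** Fix a rule $r=(g,h)$, and abbreviate $\kappa=\kappa_r\ge\ln5$ and $\eta=\eta_r$. We show that (3) fails for this rule with probability at most $\pi_r\beta$. A union bound over the rules then proves (3).

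If $\eta\le1/n$, the right side of (3) exceeds one and there is nothing to prove. Otherwise there is a level $k\in\{0,\dots,J\}$ with $\eta/4<\epsilon_k\le\eta$. For $j\ge k$, put $t_j=\kappa+(j-k)$.

*Step 1: prepending the rule gains little.* Define a second chain by $f'_j=f_j$ for $j<k$ and $f'_j=rf_j$ for $j\ge k$. Put
$$\Gamma_j=V_j(f_0,\dots,f_j)-V_j(f'_0,\dots,f'_j),$$
so that $\Gamma_{k-1}=0$.

**Lemma 2.** For $k\le j\le J$,
$$\mathbb E\big[e^{\lambda_j(\Gamma_j-\Gamma_{j-1})}\ \big|\ S^L,f_{<j}\big]\le2/\pi_r.$$

*Proof.* Substitute the formula for $p_j$. The terms involving the unprimed chain cancel. By (1), the expectation equals
$$\sum_f\Pi(f)\exp\big(\lambda_j[V_{j-1}(f'_{<j})-V_j(f'_{<j},rf)]\big)=\frac2{\pi_r}\sum_fp_j(rf\mid f'_{<j}).$$
The last sum is at most one, because $f\mapsto rf$ is injective. ∎

Apply Markov's inequality at each level, and use $\ln(2/\pi_r)\le\kappa$. Except with probability $\sum_{j\ge k}e^{-t_j}$,
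$$\Gamma_J\le\sum_{j=k}^J\frac{6(t_j+\kappa)}{\epsilon_j}.\tag{6}$$

*Step 2: the training loss on $g$.* Put $a_k=\widehat\Delta_g(f_k,h)$, and put $a_j=\widehat\Delta_g(f_{j-1},f_j)$ for $j>k$. The two chains make the same predictions outside $g$. On $g$, all of $f'_k,\dots,f'_J$ equal $h$, so the penalties of the primed chain at levels $j>k$ vanish there. If $k\ge1$, the triangle inequality shows that the penalty at level $k$ increases by at most $5\epsilon_ka_k$. If $k=0$, there is no penalty at that level. The penalties below level $k$ are unchanged. Therefore
$$\widehat L_g(f_J)-\widehat L_g(h)\le\Gamma_J+5\epsilon_ka_k-5\sum_{j>k}\epsilon_ja_j.\tag{7}$$

*Step 3: generalisation, one rung at a time.* Let $q_k=\mathbb 1_g\cdot(\ell_{f_k}-\ell_h)$, and let $q_j=\mathbb 1_g\cdot(\ell_{f_j}-\ell_{f_{j-1}})$ for $j>k$. These functions sum to $\mathbb 1_g\cdot(\ell_{f_J}-\ell_h)$, and $\sum_i|q_j(z_i)|=a_j$.

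Each $q_j$ is determined by $(f_0,\dots,f_j)$. By (5), Lemma 1 applies to it with privacy parameters $(\epsilon_j,0)$ and with $t=t_j$. Summing over $j$ shows that, except with probability $\sum_{j\ge k}e^{-t_j}$,
$$n_g\big(\mathrm{err}_g(f_J)-\mathrm{err}_g(h)\big)\le\widehat L_g(f_J)-\widehat L_g(h)+3\sum_{j\ge k}\epsilon_ja_j+\sum_{j\ge k}\frac{t_j}{\epsilon_j}.\tag{8}$$

*Step 4: the penalties cancel the overfitting.* Combining (6), (7) and (8) gives
$$n_g\big(\mathrm{err}_g(f_J)-\mathrm{err}_g(h)\big)\le8\epsilon_ka_k-2\sum_{j>k}\epsilon_ja_j+\sum_{j\ge k}\frac{7t_j+6\kappa}{\epsilon_j}.$$
For $j>k$ we have $2\epsilon_j\ge8\epsilon_k$. The triangle inequality gives $a_k-\sum_{j>k}a_j\le\widehat\Delta_g(f_J,h)$. So the first two terms on the right total at most $8\epsilon_k\widehat\Delta_g(f_J,h)$. The last term is at most
$$\frac1{\epsilon_k}\sum_{i\ge0}\frac{13\kappa+7i}{4^i}=\frac1{\epsilon_k}\Big(\frac{52\kappa}3+\frac{28}9\Big)\le\frac{20\kappa}{\epsilon_k}.$$

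Now apply Lemma 1 to $-\mathbb 1_g\cdot|\ell_{f_J}-\ell_h|$, with privacy parameters $(\epsilon,0)$ and $t=\kappa$. Since $1-3\epsilon\ge1/2$, except with probability $e^{-\kappa}$,
$$\widehat\Delta_g(f_J,h)\le2n_g\,\mathrm{dis}_g(f_J,h)+2\kappa/\epsilon.$$
Also $8\epsilon_k\cdot2\kappa/\epsilon\le16\kappa\le2\kappa/\epsilon_k$, because $\epsilon_k\le\epsilon\le1/8$. We obtain
$$\mathrm{err}_g(f_J)-\mathrm{err}_g(h)\le16\,\epsilon_k\,\mathrm{dis}_g(f_J,h)+\frac{22\kappa}{\epsilon_kn_g}.$$
This implies (3), since $\eta/4<\epsilon_k\le\eta$. The total failure probability is at most
$$e^{-\kappa}\Big(\frac2{1-e^{-1}}+1\Big)<5e^{-\kappa}=\pi_r\beta.$$

*Step 5: deriving (2).* Write $L=\mathrm{err}_g(h)$ and $R=\mathrm{err}_g(\hat f)-L$. Choose $\eta_r=\min\{\epsilon/4,\sqrt{\kappa/(Ln_g)}\}$, taking the second entry to be infinite if $L=0$. We may assume $R\ge0$. Since $\mathrm{dis}_g(\hat f,h)\le R+2L$ and $16\eta_r\le1/2$, inequality (3) gives
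$$R\le64\eta_rL+\frac{176\kappa}{\eta_rn_g}\le240\sqrt{\frac{L\kappa}{n_g}}+\frac{704\kappa}{\epsilon n_g}.\qquad∎$$

### A.3 Proofs of Theorem 2 and its corollaries

We use two standard facts about a class of VC dimension at most $v$, where $v\ge1$ (see Blumer et al., 1989).

- The class induces at most $(m+1)^v$ patterns on $m$ points.
- With probability at least $1-\beta'$, any two members that agree on $m$ i.i.d. points differ on a set of mass at most $C(v\ln(em)+\ln(1/\beta'))/m$. This is the $\varepsilon$-net theorem applied to symmetric differences.

*Proof of Theorem 2.* For each $s$, keep one member of $\mathcal G_s$ and one member of $\mathcal H_s$ for each pattern that the class induces on $S^U$. Pairing them gives $N_s\le(m+1)^{2v_s}$ rules. Give each of these rules the weight $1/(2s^2N_s)$, and run LADDER on the rules for all $s$ together.

**Privacy guarantee.** The rules and weights depend only on $S^U$, so Theorem 1 applies.

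**Accuracy guarantee.** Use the second fact for $\mathcal G_s$ and $\mathcal H_s$ with $\beta'=\beta/(8s^2)$. With probability at least $1-\beta/2$, for every $s$, each $(g,h)\in\mathcal G_s\times\mathcal H_s$ has a rule $r=(g',h')$ with
$$D(g\,\triangle\,g')\le\zeta_s,\qquad D(h\ne h')\le\zeta_s,\qquad\zeta_s=O(\kappa_s/m).$$
Condition on $S^U$ and apply Theorem 1 with $\beta/2$. For this rule, $\kappa_r=O(\kappa_s)$. Write $L_g(f)=\mathbb E[\mathbb 1_g\ell_f]$. Multiplying (2) by $D(g')$ gives
$$L_{g'}(\hat f)\le L_{g'}(h')+O\Big(\sqrt{L_{g'}(h')\kappa_s/n}+\kappa_s/(\epsilon n)\Big),$$
which also holds when $D(g')=0$.

We have $L_g(\hat f)\le L_{g'}(\hat f)+\zeta_s$ and $L_{g'}(h')\le L_g(h)+2\zeta_s$. Moreover $\sqrt{2\zeta_s\kappa_s/n}\le\zeta_s+\kappa_s/n$. Hence
$$L_g(\hat f)-L_g(h)\le C\Big(\sqrt{L_g(h)\kappa_s/n}+\kappa_s/(\epsilon n)+\kappa_s/m\Big).\tag{9}$$
Dividing by $D(g)$ gives (4). ∎

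*Proof of Corollary 1.* Condition on the set-aside public points. List the pairs $(\{g\},\mathcal H_{g,k})$ in order of increasing $k$. The pair for $(g,k)$ has index $s\le k|\mathcal G|$, and both of its classes have VC dimension at most $k$. Apply Theorem 2, and absorb $\ln k$ into $k\ln(em)$. ∎

*Proof of Corollary 2.* Put $g_t=\{x:w(x)>t\}$. The error of any $f$ under $Q$ is $\mathrm{err}_Q(f)=\int_0^WL_{g_t}(f)\,dt$. Integrate (9) over $t\in(0,W)$. By the Cauchy–Schwarz inequality, $\int_0^W\sqrt{L_{g_t}(h)}\,dt\le\sqrt{W\,\mathrm{err}_Q(h)}$, and the claim follows. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $x_0,\dots,x_v\in g$ be shattered. Put mass $u$ on each of $x_1,\dots,x_v$, mass $p-vu$ on $x_0$, and mass $1-p$ on a point outside $g$. The last two points have fixed labels. Draw signs $\sigma_1,\dots,\sigma_v$ uniformly at random. The marginal does not depend on them.

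First take $u=\min\{p/v,1/(8\epsilon n)\}$, and label $x_i$ by $\sigma_i$. Then $\mathrm{OPT}_g=0$. Changing one example moves the output distribution by at most $1-e^{-\epsilon}+\delta\le2\epsilon$ in total variation. Flipping $\sigma_i$ changes $nu$ examples in expectation, so it moves the output distribution by at most $1/4$. The learner therefore mislabels $x_i$ with probability at least $3/8$. Its expected error on $g$ is at least $\frac38\min\{1,v/(8\epsilon n_g)\}$.

If $Ln_g<v$, this suffices, because then $\sqrt{Lv/n_g}\le v/(\epsilon n_g)$. Otherwise consider a second construction, with $u=Lp/v$ and $b=(32nu)^{-1/2}\le1/4$. Label $x_i$ by $\sigma_i$ with probability $1/2+b$. Then $\mathrm{OPT}_g\le L$.

The two sample distributions obtained by flipping $\sigma_i$ have KL divergence at most $16nub^2=1/2$. By Pinsker's inequality, $\hat f(x_i)\ne\sigma_i$ with probability at least $1/4$. Each such mistake adds $2bu/p$ to the excess error on $g$. The expected excess is therefore at least $bL/2=\sqrt{Lv/(128\,n_g)}$.

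Choose the construction with the larger bound, and fix signs that attain at least the average. ∎

*Proof of Proposition 2.* Alon, Livni, Malliaris and Moran (2019, Theorem 1) show that no $(0.1,\,c/(n^2\log n))$-DP algorithm with a finite sample size $n$ learns thresholds on $\mathbb R$ to error $1/16$ with probability $15/16$, even improperly. So for some distribution labelled by a threshold, the given learner has error above $1/16$ with probability greater than $1/16$.

The two sides of the threshold are groups, and a constant classifier is perfect on each. On the event above, one side contains misclassified mass greater than $1/32$. Both its mass and its conditional error are then at least $1/32$. ∎

### A.5 Proof of Theorem 3

There are at most $K(n+1)$ draws. The algorithm needs to store predictions and counters only at the $n$ sample points. This gives the running time.

**Privacy guarantee.** Let $S$ and $S'$ differ in one example, with features $x$ in $S$ and $x'$ in $S'$. The classifier, the counters and the sets $E_r$ depend only on the options drawn so far. Call a rule *touching* if $E_r$ contains $x$ or $x'$. Each of these points is touched at most $B$ times per phase. So every possible output contains at most $2BK$ touching draws.

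Fix a history. Let $T$ be the set of touching rules, and let $p,p'$ be the distributions of the next option under $S,S'$. The scores differ only on $T$, and by at most $2$. With $\sigma=2\lambda$, we can therefore write
$$p'(o)=p(o)e^{a(o)}/Z,\qquad Z=\mathbb E_pe^a,\qquad|a|\le\sigma\mathbb 1_T.$$
Put $s=2K/\eta\ge1$ and $b=5s^2\sigma^2$. Then $s\sigma=1/(5\sqrt B)$ and $b=1/(5B)\le s\sigma$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\ln Z\le\mathbb E_pa+\sigma^2p(T),\qquad\ln\mathbb E_pe^{-sa-b\mathbb 1_T}\le-s\,\mathbb E_pa-b\,p(T)+4s^2\sigma^2p(T).$$
Since $s\sigma^2+4s^2\sigma^2\le b$, these inequalities give
$$\mathbb E_p\exp\big(s\ln(p/p')-b\mathbb 1_T\big)=Z^s\,\mathbb E_pe^{-sa-b\mathbb 1_T}\le1.$$

Let $\Lambda$ be the log-likelihood ratio of the whole output. Iterating over the draws yields $\mathbb E\,e^{s\Lambda}\le e^{2BKb}=e^{2K/5}$ under $S$. Hence
$$\mathbb P[\Lambda>\eta]\le e^{2K/5-2K}\le\delta.$$
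This holds for every ordered pair of neighbours. So the algorithm is $(\eta,\delta)$-DP, and $\eta\le\epsilon$.

**Accuracy guarantee.** A draw has score more than $\tau/2$ below the maximum with probability at most $(M+1)e^{-\lambda\tau/2}$. With probability at least $1-\beta/3$ this never happens, and we work on that event.

Every accepted rule then has positive score. It lowers the number of training mistakes by more than $\theta$ times the number of sample points in $E_r$, and in particular by at least one. At most $n$ rules are accepted, so every phase ends with STOP. At that moment every rule has score at most $3\tau/2$.

Suppose a phase starts with $n'$ sample points in $P$. It removes at most $n'$ mistakes, so the counters of these points sum to at most $n'/\theta$. At most $n'/2$ of them reach $B$, and only these stay in $P$. Since $2^K>n$, no sample point is pending after the last phase.

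The classifier never changes on a region once that region has left $P$. Summing the final scores of a rule $(g,h)$ over the phases therefore gives
$$\sum_{i:\,x_i\in E}\big(\ell_{\hat f}(z_i)-\ell_h(z_i)-\theta\big)\le\tfrac32K\tau,\qquad E=\{x\in g:\hat f(x)\ne h(x)\}.\tag{10}$$

For each rule, apply Lemma 1 to $q=\frac12\mathbb 1_E\cdot(\ell_{\hat f}-\ell_h-2\theta)$ with $t=\ln(3M/\beta)$. All $M$ conclusions hold except with probability $\beta/3$. The variable $\Xi$ is the same for every rule, and $\mathbb P[\Xi>1]\le2n\delta\le\beta/3$.

Let $N$ be the number of sample points in $E$. By (10), $2\sum_iq(z_i)\le\frac32K\tau-\theta N$. Also $6\eta\sum_i|q(z_i)|\le\theta N$. Hence
$$n_g\Big(\mathrm{err}_g(\hat f)-\mathrm{err}_g(h)-2\theta\,D(\hat f\ne h\mid g)\Big)\le\tfrac32K\tau+\frac{2(t+1)}\eta.$$
Where two classifiers disagree, at least one of them is wrong. So $D(\hat f\ne h\mid g)\le\mathrm{err}_g(\hat f)+\mathrm{err}_g(h)$. For $\theta\le1/6$ we have $(1+2\theta)/(1-2\theta)\le1+6\theta$. Finally, since $n/\beta\le1/\delta$, the right side above is $O(\log^2(1/\delta)\log(M/\delta)/(\sqrt\theta\,\eta))$. Rearranging proves the theorem. ∎

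## Appendix B Computational Cost and Limitations

**Computational cost.** Theorems 1 and 2 are statistical results. The normalising constants of LADDER are sums over all lists, and we give no efficient way to compute them. Its output is short, however. We have $p_J(f\mid f_{<J})\le2e^{\epsilon n/3}\Pi(f)$, and lists with at least $s$ rules have total weight at most $2^{-s}$. So with probability at least $1-\beta$, the output has $O(\epsilon n+\log(2/\beta))$ rules.

Algorithm 2 is polynomial in the number of rules, but a public cover of a class of VC dimension $v$ may have $m^{\Theta(v)}$ members. We do not know whether the full agnostic bound (2) can be attained in polynomial time.

**Limitations.** Groups must be determined by the features, and the predictor uses group membership at test time. The guarantees compare each group with its own best hypothesis and do not equalise error rates across groups. Optimality is meant in the minimax sense of Proposition 1, which concerns only the private sample. We have not optimised the constants, and we report no experiments.
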